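# Imitation Learning from Biased Vague Feedback: The Statistical and Computational Price of Close Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning from vague feedback trains an agent on demonstrations of mixed quality, with an annotator who can order two of them only when they differ clearly. The existing analysis requires close pairs to be settled by a fair coin. We study an annotator who is right with probability at least $\frac12+\gamma$ when the returns differ by more than $\Delta$, and who is arbitrarily biased otherwise. The dynamics are known, an $\alpha$ fraction of the pool comes from an expert who reliably earns return $v$, and the goal is expected return $v-K\Delta-\varepsilon$.

For a finite class $\mathcal R$ containing the true reward, the smallest $K$ attainable for every $\alpha$ is exactly $3/2$. The value $K=2$ takes $O(\log|\mathcal R|/(\alpha\gamma\varepsilon)^2)$ comparisons, which is optimal at $\Delta=0$. For $d$-dimensional linear rewards, with a planning oracle and an annotator who never errs beyond $\Delta$, we attain any $K\ge3$ in time $d^{O(1+\log(1/(\alpha\varepsilon))/\log K)}$, up to polynomial factors. For constant $\varepsilon$ and large $d$, a statistical query lower bound matches this exponent up to constants. It holds even when the annotator always recognizes the expert and settles all other pairs by coins with bias at most one percent.

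## 1 Introduction

Imitation learning (IL) obtains a policy from demonstrations when the reward is hard to specify [2–4]. If only a few demonstrations come from an expert, human comparisons can help to find them. However, people cannot reliably order two demonstrations of similar quality.

Cai, Zhang, Chiang and Sugiyama [1] formalized this difficulty as *Vaguely Pairwise Imitation Learning* (VPIL). Their annotator prefers an expert demonstration to a non-expert one and tosses a fair coin on every other pair. The expert distribution is then a linear combination of the distributions of the winners and the losers.

The fair coin is essential to this identity, yet close pairs are where systematic bias is most likely. A worker who sees two routes of nearly equal length may favor the straighter one. Moreover, when experts are rare, almost all comparisons are between non-experts, so a small bias can outweigh the whole expert signal. This raises a basic question: *what can be learned if the annotator is only known to be usually right about large differences?*

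In this work, we answer the question both statistically and computationally, assuming known dynamics and a reward class that contains the truth. We measure the loss, relative to a return that the expert reliably attains, in multiples $K$ of the annotator's resolution $\Delta$. The two answers differ sharply. With unlimited computation, $K$ is a constant however rare the expert is. For efficient statistical query (SQ) learners, $K$ must grow as a power of $1/\alpha$ in high dimension.

In Section 4, we reduce the problem to learning a pairwise comparator. For finite classes, this gives $K=2$, and a further minimax argument gives $K=3/2$. Neither result needs a model of the bias or an estimate of the expert ratio; a lower bound on the ratio suffices. In Section 5, we treat linear rewards and annotators who are always right beyond $\Delta$. A linear program over polynomials of odd degree $k$ gives $K=O((\alpha\varepsilon)^{-2/k})$. In Section 6, we prove lower bounds for the constant $3/2$, for the number of comparisons at $\Delta=0$, and for the trade-off between $K$ and SQ complexity.

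## 2 Related Work

The closest work is [1], which identifies the expert distribution under fair coins, given $\alpha$ or an irreducibility condition. It bounds the estimation error of a discriminator and leaves multiple and noisy annotators open. Apprenticeship learning [3–5] bounds the return under a reward class, but competes only with the demonstrator who produced the data. Standard analyses of preference-based learning specify the comparison probabilities through a link function [6, 7]. Ren and Xie [8] allow deviations from the link, at the price of an error floor in their bound. Hanneke, Wang and Xu [9] learn a comparator and run a tournament, using exact binary labels on responses to a common prompt.

Comparators that are adversarial below a threshold were studied for finite lists by Ajtai et al. [10] and Acharya et al. [11]. There, any pair can be queried and the round-robin winner is within $2\Delta$ of the best item. Our lower bound of $3/2$ uses the tournament of [11, Lemma 4]. In our problem the pairs are random and need never repeat, and stochastic dynamics prevent the agent from simply replaying a winner. A square-root relation between comparison error and classification error, similar to our Lemma 2, appears in [12].

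Amortila, Cao and Krishnamurthy [13] showed that regression under covariate shift can avoid amplifying a uniform misspecification, and asked about the computational cost. Rohatgi et al. [14] proved computational barriers for misspecified behavior cloning. Both works concern observed labels or actions rather than comparisons.

Our methods draw on sleeping experts [15, 16], Landau's counting argument for tournaments [17], and polynomial regression [18]. The SQ lower bound uses the correlation method [22] and the hidden-direction construction of Diakonikolas, Kane and Stewart [20]. Our hard pool is modeled on their instance for list-decodable mean estimation [21]. The new ingredient is an almost fair annotator whose bias cancels the low-order moments of its own correct answers.

## 3 Preliminaries and Problem Setting

In this section, we fix notation and then describe the feedback.

### 3.1 Preliminaries

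**Markov Decision Process.** We consider an episodic MDP with known dynamics. Policies may depend on the history and may be mixed at the start of an episode. A policy $\pi$ induces a trajectory law $P_\pi$, and we write $J_f(\pi)=\mathbb E_{P_\pi}f$. The return $r(\tau)$ of a trajectory is never observed, and $J=J_r$.

**Reward Classes.** We assume $r\in\mathcal R$ for a known class of one of two kinds.

- **(F)** $\mathcal R$ is a finite class of functions with values in $[-1,1]$.
- **(L)** $\mathcal R=\{\langle w,\phi(\cdot)\rangle:\|w\|\le W\}$, where $\phi(\tau)\in\mathbb R^d$, $\|\phi\|\le1$, $d\ge2$ and $W\ge1$. We write $r=\langle w^*,\phi\rangle$ and $\mu(\pi)=\mathbb E_{P_\pi}\phi$. Given $w$, a *planning oracle* returns a policy maximizing $\langle w,\mu(\pi)\rangle$, together with $\mu(\pi)$.

Throughout, $C$ is a sufficiently large absolute constant and $\varepsilon,\delta\in(0,1)$.

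### 3.2 VPIL with a Biased Annotator

**Demonstration Pool.** Demonstrations are drawn from
$$P=\alpha P_{\pi_{\mathsf E}}+(1-\alpha)P_{\mathsf{NE}},$$
where $P_{\mathsf{NE}}$ is arbitrary and $|r|\le1$ holds $P$-almost surely. Such a decomposition also exists for every smaller $\alpha$, so the learner needs only a lower bound on the true ratio.

**Collection of Pairwise Datasets.** The annotator receives independent $x,y\sim P$ and prefers $x$ with probability $q(x,y)=1-q(y,x)$. The learner observes $n$ independent winner–loser pairs $(\tau^+,\tau^-)$.

**Definition 1.** For $\Delta\ge0$ and $\gamma\in(0,\frac12]$, the annotator is *$(\Delta,\gamma)$-vague* if
$$r(x)-r(y)>\Delta\quad\Longrightarrow\quad q(x,y)\ge\tfrac12+\gamma .$$

Nothing else is assumed about $q$. It may be intransitive, and it may describe a randomly drawn member of a crowd. When expert and non-expert trajectories have disjoint supports, the model of [1] is the case of binary $r$, $\Delta=0$, $\gamma=\frac12$ and fair ties.

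**Goal.** Fix any $v$, unknown to the learner, with
$$P_{\pi_{\mathsf E}}(r<v)\le\varepsilon/32 .$$
In particular $v\le1$. A policy $\widehat\pi$ *attains factor $K$* if
$$J(\widehat\pi)\ge v-K\Delta-\varepsilon. \tag{1}$$

If the expert's return is constant, we may take $v=J(\pi_{\mathsf E})$. In general, the mean cannot replace $v$. Suppose that one action gives $\pm1$ with equal probability, another gives a sure $c\in\{-\frac12,\frac12\}$, and the pool uses both equally. Exact comparisons have the same law for both values of $c$. Every learner therefore loses $\frac14$ against the better action in one of the two cases.

## 4 Learning Frameworks for Biased Feedback

The annotator's behavior on close pairs may be too complex to learn. We show that it suffices to predict the other pairs, without knowing which pairs they are.

### 4.1 From a Comparator to a Policy

A *comparator* is a function $T(x,y)\in[0,1]$ with $T(x,y)+T(y,x)=1$. Its error at scale $D\ge0$ is
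$$\operatorname{err}_D(T)=\mathbb E_{x,y\sim P}\big[\mathbb 1[r(x)-r(y)>D]\,T(y,x)\big].$$
For demonstrations $\tau_1,\dots,\tau_m$ and a probability vector $\lambda$, define
$$\operatorname{Gap}(\pi,\lambda)=\sup_{f\in\mathcal R}\Big(\sum_i\lambda_if(\tau_i)-J_f(\pi)\Big).$$

The highest-ranked demonstrations may be lucky episodes that no policy can reproduce. Algorithm 1 therefore looks for the shortest top segment of the ranking that some policy can match.

> **Algorithm 1** `RankAndMatch`
>
> **Input:** comparator $T$; demonstrations $\tau_1,\dots,\tau_m$; parameters $\alpha,\varepsilon$.
>
> 1. Sort the indices by decreasing score $b_i=\sum_{j\ne i}T(\tau_i,\tau_j)$. Let $U_j$ contain the first $j$ indices.
> 2. Let $\Lambda_j$ be the set of probability vectors with $\max_i\lambda_i\le2/(\alpha m)$ and $\lambda(U_j)\ge1-\varepsilon/8$.
> 3. For $j=1,\dots,m$ with $\Lambda_j\neq\emptyset$, minimize $\operatorname{Gap}(\pi,\lambda)$ over $\pi$ and $\lambda\in\Lambda_j$, to accuracy $\varepsilon/4$.
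> 4. Return the first policy found with gap at most $\varepsilon/2$.

**Theorem 1.** *Let $\kappa=\log(2|\mathcal R|/\delta)$ in case (F) and $\kappa=W^2\log(2/\delta)$ in case (L). Suppose that $\operatorname{err}_D(T)\le(\alpha\varepsilon/100)^2$. Given an even number $m\ge C\kappa/(\alpha\varepsilon)^2$ of fresh demonstrations, Algorithm 1 returns, with probability at least $1-\delta$, a policy with*
$$J(\widehat\pi)\ge v-2D-\varepsilon .$$

All proofs are in Appendix A. The ratio $\alpha$ determines how accurate the comparator must be, but it does not multiply $D$.

### 4.2 Finite Reward Classes

Choosing a reward consistent with the data is not enough, since a constant reward is consistent with every annotator. Instead, we let each $f\in\mathcal R$ vote only on the pairs that it regards as clearly different.

Start with weights $p_1(f)=1/|\mathcal R|$. At round $t$, let $V_t(x,y)$ be the total weight of the functions with $f(x)-f(y)>\Delta$, and set
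$$T_t(x,y)=\frac{V_t(x,y)}{V_t(x,y)+V_t(y,x)},$$
with $0/0=\frac12$. After observing winner $x$ and loser $y$, update $p_{t+1}(f)=p_t(f)(1+\gamma g_t(f))$, where
$$g_t(f)=\begin{cases}T_t(y,x),&f(x)-f(y)>\Delta,\\-T_t(x,y),&f(y)-f(x)>\Delta,\\0,&\text{otherwise.}\end{cases}$$

**Proposition 1.** *In case (F), with a $(\Delta,\gamma)$-vague annotator, the comparator $\bar T=\frac1n\sum_{t\le n}T_t$ satisfies*
$$\operatorname{err}_\Delta(\bar T)\le\frac{\log(|\mathcal R|/\delta)}{2\gamma^2n}$$
*with probability at least $1-\delta$.*

**Theorem 2.** *Consider case (F) with a $(\Delta,\gamma)$-vague annotator. Given $\alpha,\Delta,\gamma,\varepsilon$, a learner can attain, with probability at least $1-\delta$,*

*(a) factor $2$, if $n\ge C\log(2|\mathcal R|/\delta)/(\alpha\gamma\varepsilon)^2$;*

*(b) factor $3/2$, if $n\ge C\log(2|\mathcal R|/\delta)/(\alpha^2\gamma^2\varepsilon^6)$.*

Part (a) runs Algorithm 1 with $\bar T$. Part (b) mixes policies by solving a finite game over the explanations of $\bar T$. Neither bound depends on the horizon or on the numbers of states and actions. Both learners enumerate $\mathcal R$, so we next consider computation.

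## 5 RAnk and Match with Polynomials (RAMP)

Consider case (L) with $\gamma=\frac12$, and let $z_i=\phi(\tau_i^+)-\phi(\tau_i^-)$. Every observed pair satisfies $\langle w^*,z_i\rangle\ge-\Delta$. An odd power $\langle w^*,z\rangle^k$ thus gives clear comparisons much more weight than misleading ones. This suggests fitting a polynomial to the feature differences.

> **Algorithm 2** `RAMP`
>
> **Input:** labeled pairs; odd degree $k$; parameters $\alpha,\varepsilon$.
>
> 1. On half of the pairs, find a homogeneous polynomial $\widehat f$ of degree $k$ minimizing $\sum_i\max\{0,1-f(z_i)\}$.
> 2. Set $T(x,y)=\frac12+\frac12\operatorname{sign}\widehat f(\phi(x)-\phi(y))$, with $\operatorname{sign}0=0$.
> 3. Run Algorithm 1 with $T$ on the demonstrations in the other half.

Step 1 is a linear program, and the algorithm does not use $\Delta$.

**Theorem 3.** *Consider case (L) with a $(\Delta,\frac12)$-vague annotator. Let $K>2$, and let $k$ be odd with*
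$$(K/2)^k\ge2\big(100/(\alpha\varepsilon)\big)^2 .$$
*If $n\ge C\big(d^k\log\frac2{\alpha\varepsilon}+W^2\log\frac2\delta\big)/(\alpha\varepsilon)^2$, then RAMP attains factor $K$ with probability at least $1-\delta$. Its running time and number of planning calls are polynomial in $n$ and the bit length of the input.*

For $K\ge3$, degree $k=O\big(1+\log(1/(\alpha\varepsilon))/\log K\big)$ suffices. No assumption on the feature distribution is needed beyond boundedness.

## 6 Lower Bounds

In this section, we ask whether the factor $3/2$, the number of comparisons, and the degree of RAMP can be improved.

### 6.1 Statistical Limits

**Theorem 4.** *The following hold for one-step instances of (F) in which the expert always earns exactly $v$.*

*(a) Let $1/\alpha\ge3$ be an odd integer, $0<\Delta\le\frac12$ and $\gamma=\frac12$. There is a class such that, for every learner and every $n$, some instance has*
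$$\mathbb EJ(\widehat\pi)\le v-\tfrac32(1-\alpha)\Delta .$$

*(b) Let $\alpha,\gamma\in(0,\frac12]$, $\varepsilon\le\frac18$, $\Delta=0$ and $d\ge1$. There is a class of size $2^d$ such that every learner with $n\le2^{-14}d/(\alpha\gamma\varepsilon)^2$ has, on some instance, $J(\widehat\pi)<v-\varepsilon$ with probability at least $1/7$.*

Hence $3/2$ is the smallest factor attainable for all $\alpha,\varepsilon,\delta$. Also, at $\Delta=0$ and constant confidence, Theorem 2(a) is optimal in $|\mathcal R|$, $\alpha$, $\gamma$ and $\varepsilon$ simultaneously.

### 6.2 Computational Limits

An SQ learner [19] adaptively chooses functions $\psi(\tau^+,\tau^-)\in[-1,1]$. An oracle returns their expectations up to an additive *tolerance*. This model covers, for example, learners that access the data through approximate expected gradients.

**Theorem 5.** *Let $K\ge1$, $\beta\in(0,\frac12]$, and let $k\ge1$ be an integer. Suppose that*
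$$0<\alpha\le\frac{\beta}{10}(343K)^{-k}\qquad\text{and}\qquad d\ge(3200K^2k)^8 .$$
*There is a family of instances of (L) in one fixed one-step environment, with $W=\sqrt d$, $\Delta=1/(2K)$ and $\gamma=\frac12$, in which:*

- *the expert always earns at least $v=19/20$;*
- *the annotator always prefers an expert demonstration to a non-expert one;*
- *$|q(x,y)-\frac12|\le\beta$ on all other pairs.*

*Consider any randomized learner making at most $e^{\sqrt d/8}$ queries of tolerance at least $2d^{-k/16}$. For some instance and valid oracle, with probability at least $2/5$,*
$$J(\widehat\pi)\le0<v-K\Delta-\tfrac14 .$$

With $\beta=0.01$, one may take $k=\lfloor\log(1/(1000\alpha))/\log(343K)\rfloor$ whenever this is positive and $d$ is large enough. For $K\ge3$ and $\varepsilon=\frac14$, this matches the degree in Theorem 3 up to a constant factor.

**Corollary 1.** *Consider case (L) with $\gamma=\frac12$, $\alpha=1/d$, $W=\sqrt d$, $\varepsilon=\frac14$, success probability $2/3$, and large $d$.*

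*(a) For every constant $a>0$, factor $d^a$ is attainable in polynomial time. For constant $c\ge1$, an SQ learner with polynomially many queries of tolerance $d^{-c}$ needs factor $d^{\Omega(1/c)}$.*

*(b) Every constant factor $K\ge3$ is attainable in time $d^{O(\log d)}$. An SQ learner attaining it needs more than $e^{\sqrt d/8}$ queries or tolerance $d^{-\Omega(\log d)}$.*

**Effect of the Bias.** The same pools become easy if the coins are fair. In that case $\mathbb E[\phi(\tau^+)-\phi(\tau^-)]$ is $2\alpha(1-\alpha)$ times the difference between the expert and non-expert feature means. In our construction, this is a positive multiple of $w^*$ with norm at least $\alpha/\sqrt d$. So $d$ queries with tolerance of order $\alpha/d$ find an action at least as good as the expert. The hardness is caused by the one percent bias.

## 7 Conclusion

In this work, we removed the fair-coin assumption from imitation with vague feedback. With known dynamics and a finite reward class, arbitrary bias costs $\frac32\Delta$ in the worst case, relative to a return that the expert reliably attains. For linear rewards, we gave an algorithm and an SQ lower bound that describe the same trade-off between computation and amplification of the bias.

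Three questions remain. We do not know whether factor $3/2$ is attainable at rate $\varepsilon^{-2}$. Our efficient learner does not cover $\gamma<\frac12$. Finally, the computational lower bound is proved for SQ learners only.

## A Proofs of the Theorems

### A.1 Proof of Theorem 1

Write $r_i=r(\tau_i)$, and let $\nu_X$ be the uniform distribution on $X\subseteq[m]$. Let $S$ contain the indices drawn from the expert component. Define
$$G=\{i:r_i\ge v\},\qquad L=\{i:r_i<v-D\},\qquad B=\{i:r_i<v-2D\},$$
$$Z=\sum_{i,j}\mathbb 1[r_i-r_j>D]\,T(\tau_j,\tau_i).$$

**Lemma 1.** *If $m\ge C\kappa/(\alpha\varepsilon)^2$ is even, then with probability at least $1-\delta$,*
$$|S|\ge\tfrac34\alpha m,\qquad|S\setminus G|\le\tfrac{\varepsilon}{16}|S|,\qquad\operatorname{Gap}(\pi_{\mathsf E},\nu_S)\le\tfrac\varepsilon8,$$
$$Z\le2m^2\operatorname{err}_D(T)+2m\log(4/\delta).$$

*Proof.* We allow failure probability $\delta/4$ for each claim. The first is a Chernoff bound. Given $S$, its demonstrations are independent draws from $P_{\pi_{\mathsf E}}$. Hoeffding's inequality gives the second claim and, with a union bound, the third in case (F).

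In case (L), the gap is $W$ times the error of the empirical feature mean. This error has expectation at most $|S|^{-1/2}$. By the bounded differences inequality, it is at most $(1+\sqrt{2\log(4/\delta)})/\sqrt{|S|}$ with the required probability.

For the last claim, we use Hoeffding's representation of U-statistics [23]. The variable $Z/(2(m-1))$ is an average, over orderings of $[m]$, of sums of $m/2$ independent $[0,1]$ variables with mean $\operatorname{err}_D(T)$. Jensen's inequality gives $\mathbb Ee^{Z/(2(m-1))}\le e^{m\operatorname{err}_D(T)}$, and Markov's inequality finishes the proof. □

**Lemma 2.** *The set $U=\{i:b_i\ge|L|-\frac12\}$ satisfies $|G\setminus U|\le\sqrt{2Z}$ and $|B\cap U|\le\sqrt{2Z}$.*

*Proof.* Let $g=|G\setminus U|$. Pairs inside $G\setminus U$ contribute $g(g-1)/2$ to its total score. Pairs with $L$ contribute at least $g|L|-Z$. Thus
$$g(g-1)/2+g|L|-Z\le g(|L|-\tfrac12),$$
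which gives $g^2\le2Z$.

Let $h=|B\cap U|$. Every index outside $L$ is more than $D$ better than every index in $B$. Counting pairs inside $B\cap U$, with the rest of $L$, and with $L^c$ gives
$$h(|L|-\tfrac12)\le h(h-1)/2+h(|L|-h)+Z .$$
Hence $h^2\le2Z$. □

*Proof of Theorem 1.* On the event of Lemma 1, $\sqrt{2Z}\le\alpha\varepsilon m/32$. The entries of $\nu_S$ are at most $2/(\alpha m)$, so Lemma 2 gives
$$\nu_S(U^c)\le\varepsilon/16+\varepsilon/16=\varepsilon/8 .$$
Since $U=U_{|U|}$, we have $\nu_S\in\Lambda_{|U|}$. The minimum gap at this index is at most $\varepsilon/8$, so the algorithm stops at some $j\le|U|$.

Let $(\widehat\pi,\lambda)$ be its solution. Since $U_j\subseteq U$,
$$\lambda(B)\le\frac\varepsilon8+\frac{2}{\alpha m}|B\cap U|\le\frac{3\varepsilon}{16}.$$
Using $r\in\mathcal R$, $r_i\ge-1$ and $v\le1$, we obtain
$$J(\widehat\pi)\ge\sum_i\lambda_ir_i-\frac\varepsilon2\ge v-2D-2\lambda(B)-\frac\varepsilon2\ge v-2D-\varepsilon.\qquad\square$$

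### A.2 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* The definition of $T_t$ gives $\sum_fp_t(f)g_t(f)=0$. The weights therefore stay positive and sum to one, so
$$\prod_{t\le n}(1+\gamma g_t(r))\le|\mathcal R|. \tag{2}$$

Condition on the past and on the unordered pair $\{x,y\}$ at round $t$. If $|r(x)-r(y)|\le\Delta$, then $g_t(r)=0$. Otherwise, say $r(x)-r(y)>\Delta$, and put $a=T_t(y,x)$. Then $g_t(r)=a$ with probability $q\ge\frac12+\gamma$, and $g_t(r)=-a$ otherwise. Therefore
$$\mathbb E\frac1{1+\gamma g_t(r)}=\frac{1-(2q-1)\gamma a}{1-\gamma^2a^2}\le\frac{1-2\gamma^2a}{1-\gamma^2a}\le1-\gamma^2a .$$
Averaging over the pair bounds the conditional expectation by $1-2\gamma^2\operatorname{err}_\Delta(T_t)$. It follows that
$$\mathbb E\,\frac{\exp\big(2\gamma^2\sum_t\operatorname{err}_\Delta(T_t)\big)}{\prod_t(1+\gamma g_t(r))}\le1 .$$
Markov's inequality, (2), and the linearity of $\operatorname{err}_\Delta$ complete the proof. □

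*Proof of Theorem 2(a).* Learn $\bar T$ on half of the pairs. Randomizing the order within each remaining pair gives independent draws from $P$. Apply Proposition 1 and Theorem 1, each with failure probability $\delta/2$, and take $D=\Delta$. □

*Proof of Theorem 2(b).* We may assume $\Delta\le2$, since otherwise every policy satisfies (1). Split the data as in (a), and set
$$D=\Delta,\qquad\xi=\varepsilon/20,\qquad\eta=\xi^3,\qquad Z_0=(\eta\alpha m)^2/16 .$$
With probability at least $1-\delta$, Lemma 1 holds for $\bar T$ and $Z\le Z_0$. We work on this event. For $X,Y\subseteq[m]$, write $X\rhd Y$ if $\sum_{i\in X,j\in Y}\bar T(\tau_j,\tau_i)\le Z_0$.

**The game.** A *scenario* is a triple $\omega=(S_\omega,L_\omega,B_\omega)$ of subsets of $[m]$ such that:

- $B_\omega\subseteq L_\omega$ and $|S_\omega|\ge\alpha m/2$;
- $S_\omega\rhd L_\omega$ and $L_\omega^c\rhd B_\omega$;
- some policy $\pi_\omega$ has $\operatorname{Gap}(\pi_\omega,\nu_\omega)\le\varepsilon/4$, where $\nu_\omega=\nu_{S_\omega}$.

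The finite set of scenarios is determined by the data. By Lemma 1, it contains $\omega^*=(S\cap G,L,B)$, because removing $S\setminus G$ changes the gap by at most $\varepsilon/8$. Define the cost
$$c(\omega',\omega)=\Delta+\Delta\,\nu_{\omega'}(L_\omega)+2\nu_{\omega'}(B_\omega).$$
Splitting the indices into $L^c$, $L\setminus B$ and $B$ shows that
$$J(\pi_{\omega'})\ge v-c(\omega',\omega^*)-\varepsilon/4 .$$

The learner mixes the policies $\pi_{\omega'}$ according to a minimax strategy for $c$. It suffices to bound the value of this game by $\frac32\Delta+14\xi$. By the minimax theorem, we may fix a distribution $\rho$ of $\omega$ and construct a response to it.

**A tournament on scenarios.** Fix $u\in[0,\xi]$. Say that $\omega$ *defeats* $\omega'$ if there are sets $X\rhd Y$ with
$$\nu_\omega(X)\ge1-u\qquad\text{and}\qquad\nu_{\omega'}(Y)\ge u+\eta .$$
Two scenarios, possibly equal, cannot defeat each other. Indeed, let $(X,Y)$ and $(X',Y')$ be witnesses for the two directions. Then $\nu_\omega(X\cap Y')\ge\eta$ and $\nu_{\omega'}(X'\cap Y)\ge\eta$, so both intersections have size at least $\eta\alpha m/2$. Summing $\bar T(\tau_i,\tau_j)+\bar T(\tau_j,\tau_i)=1$ over their product gives $4Z_0\le2Z_0$, a contradiction.

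Let $a(\omega,\omega')$ equal $1$ if $\omega$ defeats $\omega'$, $0$ in the reverse case, and $\frac12$ otherwise. The score $s(\omega)=\int a(\omega,\cdot)\,d\rho$ has mean $\frac12$. Let $\mathsf{Top}$ be a set of highest-scoring scenarios with mass exactly $\xi$, splitting one atom into two copies if necessary.

Our response draws $u$ uniformly from $[0,\xi]$ and then draws $\omega'\sim\rho(\cdot\mid\mathsf{Top})$. It is independent of $\omega\sim\rho$. Given $u$ and $\omega$, define
$$\mathsf{Low}=\{\sigma:\nu_\sigma(L_\omega)\ge u+\eta\},\qquad\mathsf{Mid}=\{\sigma:u<\nu_\sigma(L_\omega)<u+\eta\},$$
$$\mathsf{Bad}=\{\sigma\in\mathsf{Top}:\nu_\sigma(B_\omega)\ge u+\eta\}\subseteq\mathsf{Low}.$$

**The mass on $L_\omega$.** Since $S_\omega\rhd L_\omega$, the scenario $\omega$ defeats all of $\mathsf{Low}$. Thus $\Pr[\omega'\in\mathsf{Low}]\le1-\mathbb Es(\omega')\le\frac12$, and
$$\mathbb E\nu_{\omega'}(L_\omega)\le\tfrac12+2\xi .$$

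**The mass on $B_\omega$.** Since $L_\omega^c\rhd B_\omega$, every scenario outside $\mathsf{Low}\cup\mathsf{Mid}$ defeats all of $\mathsf{Bad}$. With $y=\rho(\mathsf{Bad})$, this gives
$$\int_{\mathsf{Bad}}s\,d\rho\le y^2/2+y\big(\rho(\mathsf{Low})-y+\rho(\mathsf{Mid})\big).$$
If $\omega\notin\mathsf{Top}$, the left side is at least $y\,s(\omega)\ge y\,\rho(\mathsf{Low})$, and hence $y\le2\rho(\mathsf{Mid})$. Averaging over $u$ gives $\mathbb E\rho(\mathsf{Mid})\le\eta/\xi=\xi^2$. Consequently,
$$\Pr[\omega'\in\mathsf{Bad}]\le\xi+2\xi^2/\xi=3\xi,\qquad\mathbb E\nu_{\omega'}(B_\omega)\le5\xi .$$

Combining the two bounds yields $\mathbb Ec\le\frac32\Delta+2\xi\Delta+10\xi\le\frac32\Delta+14\xi$. □

### A.3 Proof of Theorem 3

Since $k$ is odd, $T$ is a comparator. Let $n'$ be the number of pairs used in Step 1, and put
$$u_i=\langle w^*,z_i\rangle,\qquad D=K\Delta/2,\qquad t=(\alpha\varepsilon/100)^2 .$$
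Almost surely $u_i\ge-\Delta$ for every $i$. Let $F=\{i:u_i>D,\ \widehat f(z_i)\le0\}$.

Replace $\widehat f$ by $\widehat f+s\langle w^*,\cdot\rangle^k$ for a small $s>0$. Each loss term in $F$ decreases by $su_i^k$, and each other term increases by at most $s\Delta^k$. Optimality of $\widehat f$ therefore gives
$$\sum_{i\in F}u_i^k\le n'\Delta^k .$$
If $\Delta=0$, then $F$ is empty. Otherwise $|F|/n'\le(K/2)^{-k}\le t/2$.

We use the following uniform bound [24, Appendix A3]. For a class of sets with VC dimension at most $V$, take $C(V\log(1/t)+\log(2/\delta))/t$ or more samples. With probability at least $1-\delta/2$, every set of empirical frequency at most $t/2$ has probability at most $t$.

Since $w^*$ is fixed, the sets $\{z:\langle w^*,z\rangle>D,\ f(z)\le0\}$ have VC dimension at most the dimension of the polynomial space, which is at most $d^k$. So the set corresponding to $\widehat f$ has probability at most $t$ under the law of $z_1$. The better demonstration always wins at gaps above $D$, and hence $\operatorname{err}_D(T)\le t$. Theorem 1 now gives (1).

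For the running time, Step 1 is a linear program with at most $d^k+n'$ variables. In Algorithm 1, the gap equals $W\|\sum_i\lambda_i\phi(\tau_i)-\mu(\pi)\|$. The vector inside the norm ranges over a convex set of diameter at most $4$. On such a set, $N$ Frank–Wolfe steps minimize the squared norm to accuracy $O(1/N)$ [25]. Thus $O(W^2/\varepsilon^2)$ steps suffice for each $j$. Each step takes one planning call and one linear program over $\Lambda_j$. □

### A.4 Proof of Theorem 4

**Part (a).** Let $1/\alpha=2t+1$. There is one state, the actions are $\mathbb Z_{2t+1}$, and the pool is uniform. The annotator always prefers $b$ to $b+1,\dots,b+t$.

In instance $a$, the expert plays $a$ and earns $v=2\Delta$. The $t$ actions preferred to $a$ earn $\Delta$, and the other $t$ actions earn $0$. The annotator is $(\Delta,\frac12)$-vague in every instance, and the data do not depend on $a$. Averaged over $a$, every action loses $3t\Delta/(2t+1)=\frac32(1-\alpha)\Delta$.

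**Part (b).** Put $p=8\varepsilon$. The state is $0$ with probability $1-p$ and is otherwise uniform on $[d]$. The actions are $-1,0,1$. For $\sigma\in\{\pm1\}^d$, let $r_\sigma(0,a)=1$, and let $r_\sigma(s,a)=\mathbb 1[a=\sigma_s]$ for $s\ge1$.

The expert plays $\sigma_s$ at $s\ge1$, so $v=1$. At these states the pool plays each of $\pm1$ with probability $\alpha$, and otherwise plays $0$. Everyone plays $0$ at state $0$. Call a demonstration with a nonzero action a *candidate*.

The annotator puts state $0$ above the candidates, and the candidates above all remaining demonstrations. Between candidates with different rewards, it is right with probability $\frac12+\gamma$. It uses a fair coin on the other pairs. This annotator is $(0,\gamma)$-vague.

Flipping $\sigma_s$ affects only pairs of candidates that involve state $s$, which have probability at most $8\alpha^2p^2/d$. Let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Two Bernoulli laws with parameters in $[\frac12-\gamma,\frac12+\gamma]$ have $H^2\le2-2\sqrt{1-4\gamma^2}\le8\gamma^2$. Since $H^2$ is subadditive over products and $\mathrm{TV}\le H$, the two sample laws satisfy
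$$\mathrm{TV}^2\le64n\alpha^2p^2\gamma^2/d\le\tfrac14 .$$

For uniform $\sigma$, the learner therefore errs at each $s\ge1$ with probability at least $\frac14$. Its expected loss is at least $p/4=2\varepsilon$ on some instance. The loss never exceeds $8\varepsilon$, so it exceeds $\varepsilon$ with probability at least $1/7$. □

### A.5 Proof of Theorem 5

Let $p_0$ be the standard Gaussian density, and let $h_0,h_1,\dots$ be its orthonormal Hermite polynomials. Put
$$I=[-5\sqrt k,5\sqrt k],\qquad M=20K\sqrt k .$$
The assumption on $d$ says that $8M^2\le d^{1/8}$.

For a standard Gaussian $Y$, we have $\sqrt{j!}\,h_j(u)=\mathbb E(u+\mathrm iY)^j$. Minkowski's inequality and $\|Y\|_j\le\sqrt j$ give $|h_j(u)|\le(|u|+\sqrt j)^j/\sqrt{j!}$. Consequently,
$$\Big(\sum_{j\le k}h_j(u)^2\Big)^{1/2}\le\Phi(u):=e^{k/2}\Big(1+\frac{|u|}{\sqrt k}\Big)^k, \tag{3}$$
and, using $j!\ge(j/e)^j$,
$$|h_j(u)|\le(2M)^j\quad\text{for all }j\text{ and }|u|\le M. \tag{4}$$

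**Step 1: reproducing moments inside $I$.** For $t\ge5$ we have $e(1+t)^2\le e^{t^2/4}$. Thus $\Phi(u)^2\le e^{u^2/4}$ outside $I$, and
$$\int_{I^c}\Phi^2p_0\le2\sqrt2\,e^{-25k/4}<\frac1{100}. \tag{5}$$

Let $h=(h_0,\dots,h_k)^\top$ and $\Sigma=\int_Ihh^\top p_0$. By (3) and (5), $\mathrm{Id}-\Sigma$ is positive semidefinite with trace below $1/100$. Hence $\|\Sigma^{-1}\|\le2$.

For a positive measure $\nu$ with finite moments, define $Q_\nu=h^\top\Sigma^{-1}\int h\,d\nu$. For every polynomial $f$ of degree at most $k$,
$$\int_IfQ_\nu\,p_0=\int f\,d\nu,\qquad\sup_I|Q_\nu|\le2\Phi(5\sqrt k)\int\Phi\,d\nu. \tag{6}$$

Let $Q_0$ correspond to the measure $p_0\mathbb 1_{I^c}$. Let $Q_E$ correspond to the uniform law $E$ on $[M-1,M]$. On $I$, (5) and (6) give
$$|Q_0|\le\frac1{50},\qquad\alpha|Q_E|\le2\alpha(126eK)^k\le\frac\beta5 .$$

**Step 2: the one-dimensional pool and annotator.** On $I$, set
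$$b=1+Q_0-\alpha Q_E\in[0.88,1.12],\qquad g=\alpha Q_E/b .$$
Then $|g|\le\beta/4$. Let $N$ be the measure with density $b\,p_0\mathbb 1_I$, and let $A=\alpha E+N$. By (6), $A$ has the Gaussian moments of orders $0,\dots,k$. In particular, it is a probability law. Its expert component is $E$, and its non-expert component is $N/(1-\alpha)$.

The annotator prefers $u$ to $u'$ with probability $(1+a(u,u'))/2$. Here $a=1$ if only $u$ is an expert point, $a=-1$ if only $u'$ is, and $a=0$ if both are. On $I\times I$, we set
$$a(u,u')=g(u')-g(u).$$
The winner–loser law is $\Gamma=(1+a)(A\otimes A)$. Expanding it gives
$$\Gamma=A\otimes A+(\alpha E-gN)\otimes N-N\otimes(\alpha E-gN). \tag{7}$$

The measure $gN$ has density $\alpha Q_Ep_0\mathbb 1_I$. By (6), $\alpha E-gN$ annihilates all polynomials of degree at most $k$. Hence $\Gamma$ matches the standard Gaussian on $\mathbb R^2$ in all moments of total degree at most $k$. Moreover, $\Gamma$ is supported on $[-M,M]^2$, and its density ratio $\ell$ to that Gaussian is at most $\chi:=4\pi e^{M^2}$.

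**Step 3: the instances.** There is one state, the actions form the unit ball of $\mathbb R^d$, and $\phi$ is the identity. Fix a unit vector $w$. A demonstration is
$$(uw+\zeta)/(3\sqrt d),$$
where $u\sim A$ and $\zeta$ is an independent standard Gaussian in $w^\perp$, conditioned on $\|\zeta\|\le2\sqrt d$. It lies in the unit ball because $M\le\sqrt d$. The expert is the policy that generates this vector with $u\sim E$. The annotator acts on the $u$ coordinates as in Step 2.

Let $w^*=(3\sqrt d/M)w$. Then $\|w^*\|\le\sqrt d$, and a demonstration has reward $u/M\in[-1,1]$. Expert rewards are at least $1-1/M\ge19/20$ and exceed all non-expert rewards. Two demonstrations from the same component differ in reward by at most $10\sqrt k/M=\Delta$. All the stated properties of the instances follow.

Scale the actions by $3\sqrt d$, and extend each query by zero outside its domain. Without the conditioning on $\zeta$, the pair law has density
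$$\ell_w(x,y)=\ell(\langle w,x\rangle,\langle w,y\rangle)$$
relative to the standard Gaussian on $\mathbb R^{2d}$. We denote expectation under this Gaussian by $\mathbb E_0$. An unconditioned $\zeta$ has norm above $2\sqrt d$ with probability at most $e^{-d/2}$. So the conditioning changes any query expectation by at most $4e^{-d/2}$.

**Step 4: correlations.** Let $c_{ij}=\mathbb E_\Gamma[h_i(u)h_j(u')]$. Step 2 gives $c_{ij}=0$ for $1\le i+j\le k$, and (4) gives $|c_{ij}|\le(2M)^{i+j}$.

For $\rho=\langle w,w'\rangle$, the standard Hermite identity is $\mathbb E_0[h_i(\langle w,x\rangle)h_j(\langle w',x\rangle)]=\rho^i\mathbb 1[i=j]$. If $|\rho|\le d^{-1/4}$, it yields
$$\big|\mathbb E_0[(\ell_w-1)(\ell_{w'}-1)]\big|=\Big|\sum_{i+j>k}c_{ij}^2\rho^{i+j}\Big|\le\sum_{t>k}(8M^2|\rho|)^t\le d^{-k/8}. \tag{8}$$
Here we used $t+1\le2^t$ and $8M^2|\rho|\le d^{-1/8}\le\frac12$. Also, $\mathbb E_0(\ell_w-1)^2\le\chi$.

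Two random vectors in $\{\pm d^{-1/2}\}^d$ have $|\rho|>d^{-1/4}$ with probability at most $2e^{-\sqrt d/2}$. By a union bound, there is a set $\mathcal W$ of $\lfloor e^{\sqrt d/4}\rfloor$ unit vectors with $|\rho|\le d^{-1/4}$ for every distinct pair. Our family consists of the instances $w$ and $-w$ for $w\in\mathcal W$.

**Step 5: queries.** Fix a query $\psi$. Suppose that $s$ vectors $w\in\mathcal W$ satisfy $\mathbb E_0[\psi(\ell_w-1)]>\sqrt2\,d^{-k/16}$. Summing over them and applying Cauchy–Schwarz with (8) gives
$$2s^2d^{-k/8}\le s\chi+s^2d^{-k/8},$$
so $s\le\chi d^{k/8}$. The same bound holds for $-\psi$ and for $-\mathcal W$.

Since $4e^{-d/2}\le(2-\sqrt2)d^{-k/16}$, the answer $\mathbb E_0\psi$ is valid for both $w$ and $-w$, except for at most $4\chi d^{k/8}$ vectors $w\in\mathcal W$. The bounds $M^2,k\le d^{1/8}$ and $d^{1/8}\ge3200$ imply
$$4\chi d^{k/8}\le e^{\sqrt d/8-3}.$$

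Let the oracle answer $\mathbb E_0\psi$ whenever this is valid, and give the true expectation otherwise. Fix the learner's random seed, and consider the run in which every answer is $\mathbb E_0\psi$. Call its output $\pi_0$.

There are at most $e^{\sqrt d/8}$ queries. For at least nine tenths of $w\in\mathcal W$, this is therefore the actual run under both $w$ and $-w$. For one of the two signs, $\langle\pm w,\mu(\pi_0)\rangle\le0$. Averaging over the seed, the vector and the sign shows that some instance has $J(\widehat\pi)\le0$ with probability at least $9/20>2/5$. □

*Proof of Corollary 1.* The upper bounds follow from Theorem 3, with $k=O(1+1/a)$ in (a) and $k=O(\log d)$ in (b).

For the lower bounds, apply Theorem 5 with $\beta=0.01$. In (a), take $k=\lceil32c\rceil$ and $K=d^{1/(2k)}$, so that $2d^{-k/16}\le d^{-c}$. In (b), take $k=\lfloor\log(d/1000)/\log(343K)\rfloor$. In both cases, the conditions on $\alpha$ and $d$ hold for all large $d$. □
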